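\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}

\newcommand{\ra}{\rightarrow}
\newcommand{\sms}{\mathsf{sms}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\heads}{\mathsf{heads}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\PS}{\mathit{PS}}
\newcommand{\Wt}{\mathit{Pr}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\flip}{\mathsf{Flip}}
\newcommand{\params}[1]{\langle #1\rangle}

\begin{document}

\title{Generative Datalog with Stable Negation: A Short Proof of the Chase Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generative Datalog lets rules draw values from discrete probability distributions. Alviano, Lanzinger, Morak and Pieris added stable negation to it and gave two semantics, one through minimal ground programs and one through chase trees. Their central theorem says that the two agree. We prove it from two short lemmas, by drawing all random values in advance. Each such draw contains a least self-contained set of choices, and it selects a chase path that cannot leave this set. The proof covers every program, database, grounder and chase tree, as long as ``finite'' means the same for outcomes and for paths. The printed statement mixes two meanings, and we obtain it in exactly the cases where it is true, namely when every leaf of the tree has a finite grounding. The same idea shows that both semantics are probability spaces, and that under stratified negation the perfect grounder, computed stratum by stratum, is optimal.
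\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The meaning of a Datalog program does not depend on the order in which its rules fire. B\'ar\'any et al.~\cite{BCKOV17} preserved this property in generative Datalog, whose rule heads may sample from discrete distributions, and Grohe et al.~\cite{GKKL20} did the same for continuous distributions.

Alviano, Lanzinger, Morak and Pieris~\cite{ALMP} extended generative Datalog with negation under the stable model semantics~\cite{GeLi88}. In their framework, a monotonic \emph{grounder} turns the probabilistic choices made so far into ground rules, and these rules may request further choices. A \emph{possible outcome} comes from a minimal set of choices that answers all its own requests. A \emph{chase tree} answers the requests one at a time, in some order. The chase theorem~\cite[Theorem~4.6]{ALMP} states that every chase tree yields the finite outcomes, the events and the probabilities of the declarative semantics.

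The original proof, which is the only one we know, takes three steps after establishing basic properties of node labels. It shows by a nested induction that any two chase trees have the same finite results. It then builds a partial tree out of the possible outcomes. Finally, it completes that tree to a chase tree and compares it with the given one. The following example suggests a more direct route.

\begin{example}[\textbf{Road Closure}]
Three coins decide on rain, wind and flooding, and a road stays open unless it floods:
\begin{align*}
&\ra \mathrm{Rain}(\flip\params{0.5}[1]) \qquad \ra \mathrm{Wind}(\flip\params{0.5}[2])\\
&\mathrm{Rain}(1) \ra \mathrm{Flood}(\flip\params{0.5}[3]) \qquad \neg\mathrm{Flood}(1) \ra \mathrm{Open}.
\end{align*}
Suppose the grounder requests the third coin only when it rains. Toss all three coins beforehand, and let the chase merely look at them. If they show $0,1,1$, then the first two coins form the least set that answers its own requests. A chase that has looked only inside this set receives only requests inside it. It also cannot stop before it has seen the whole set. So it ends with exactly these two coins, whatever its order.
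\end{example}

\noindent\textbf{Our Contributions.}
We turn this observation into a proof. A \emph{world} fixes the value of every sample that could be requested.

In Section~\ref{sec:outcomes}, we show that each world contains exactly one minimal set of choices that answers its own requests. The declarative semantics is thus the image of a product measure, and so it is a probability space~\cite[Theorem~3.9]{ALMP}.

In Section~\ref{sec:chase}, we show that the chase path selected by a world stays inside that set, and we read off the chase theorem. No trees are built or compared, and the grounder enters only through its monotonicity. The theorem needs a common meaning of ``finite'' for outcomes and paths. We prove it for both meanings that occur in~\cite{ALMP}, which covers every case in which the printed statement is true.

Section~\ref{sec:strat} is a further application and is not needed for the chase theorem. It proves that the perfect grounder is optimal for stratified programs~\cite[Theorem~5.3]{ALMP}, where each stratum is computed from the completed lower strata.

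All proofs are in the appendix, and none uses a result of~\cite{ALMP}. Sampling in advance and bounding a computation by a least closed set are both classical ideas, which we credit in Appendix~\ref{app:related}.

\section{Preliminaries}\label{sec:prelim}

We restate the definitions of~\cite{ALMP} in the language of partial functions. Constants come from a countably infinite set $\mathbf C$ of real numbers, which contains all values that can be sampled.

\medskip
\noindent\textbf{Programs.}
A \emph{program} $\Pi$ is a finite set of rules $B \ra R(\bar t)$, where $B$ is a conjunction of atoms and negated atoms. Besides constants and variables, $\bar t$ may contain terms $\delta\params{\bar p}[\bar q]$. Such a term denotes the sample with name $\bar q$ from the discrete distribution $\delta\params{\bar p}$. Rules are \emph{safe}: each variable occurs in a positive atom of $B$. We fix $\Pi$ and a finite input database $D$, and add the facts of $D$ to $\Pi$ as rules with empty bodies.

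A rule with sampling terms $\delta_j\params{\bar p_j}[\bar q_j]$, for $1\le j\le k$, is replaced by the rules
\begin{align}
&B \ra \mathrm{Active}^{\delta_j}(\bar p_j,\bar q_j), \label{eq:request}\\
&\mathrm{Active}^{\delta_j}(\bar p_j,\bar q_j) \ra \exists y_j\, \mathrm{Result}^{\delta_j}(\bar p_j,\bar q_j,y_j), \label{eq:atr}\\
&B \wedge \textstyle\bigwedge_{j} \mathrm{Result}^{\delta_j}(\bar p_j,\bar q_j,y_j) \ra R(\bar t'), \label{eq:use}
\end{align}
where $\bar t'$ has $y_j$ in place of the $j$-th sampling term. The Active and Result predicates are fresh, one for each $\delta$ and arity. Rules without sampling terms are kept. Rules of the form~\eqref{eq:atr} are called \emph{AtR rules}.

A ground instance of a rule replaces all its variables, including the existential ones, by constants. Let $\Gamma$ be the set of ground instances of the rules other than the AtR rules. For a set $\Sigma$ of ground rules, $\heads(\Sigma)$ is the set of its head atoms. The \emph{reduct} of $\Sigma$ by a set $I$ of atoms deletes the rules that negate an atom of $I$, and then deletes all remaining negative literals. The set $I$ is a \emph{stable model} of $\Sigma$ if it is the least model of this reduct. We write $\sms(\Sigma)$ for the set of stable models.

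\medskip
\noindent\textbf{Choices and Grounders.}
Let $\Act$ be the countable set of bodies of ground AtR rules. An atom $\alpha=\mathrm{Active}^{\delta}(\bar p,\bar q)$ in $\Act$ carries the distribution $\mu_\alpha=\delta\params{\bar p}$. A \emph{choice} is a partial function $s$ from $\Act$ to $\mathbf C$. We identify the pair $\alpha\mapsto o$ with the ground rule $\alpha\ra\mathrm{Result}^{\delta}(\bar p,\bar q,o)$. Choices are then the functionally consistent sets of~\cite{ALMP}, and $s\subseteq t$ means that $t$ extends $s$.

A choice $s$ is \emph{total} if $\dom(s)=\Act$, and \emph{positive} if $\mu_\alpha(s(\alpha))>0$ for all $\alpha\in\dom(s)$. A finite choice has weight
\[
\Wt(s)=\prod_{\alpha\in\dom(s)}\mu_\alpha(s(\alpha)).
\]
For a function $G$ from choices to subsets of $\Gamma$, put
\[
\hat s=s\cup G(s), \qquad A(s)=\Act\cap\heads(G(s)).
\]
Thus $A(s)$ is the set of samples that $s$ requests. We call $s$ a \emph{terminal} if $A(s)\subseteq\dom(s)$. The function $G$ is a \emph{grounder} if it is monotonic and $\sms(\hat s)=\sms(\Gamma\cup w)$ for every terminal $s$ and every total $w\supseteq s$. We fix a grounder $G$. Before Section~\ref{sec:strat}, our proofs use only that
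\begin{equation}\label{eq:mono}
s\subseteq t \quad\text{implies}\quad A(s)\subseteq A(t).
\end{equation}
The sample points in~\cite{ALMP} are programs $\hat s$. Since $s$ is the set of AtR rules in $\hat s$, we may use $s$ itself as the sample point.

\medskip
\noindent\textbf{Probability Spaces.}
Both semantics regard infinite sample points as errors. There are two ways to say that the point $s$ is finite:
\begin{itemize}
\item[(F1)] the program $\hat s$ is finite;
\item[(F2)] the choice $s$ is finite.
\end{itemize}
We fix either convention, and call the choices that satisfy it \emph{proper}. In both cases proper choices are finite, so there are only countably many of them.

Both semantics apply the following construction to a set $S$ of positive choices. Let $S^\fin$ be the set of its proper members. Partition $S^\fin$ into \emph{cells} according to the value of $\sms(\hat s)$. If $S\setminus S^\fin$ is nonempty, it forms one more cell, the \emph{error cell}. The cells generate the $\sigma$-algebra $\cF_S$, which consists of all unions of cells. For $E\in\cF_S$, let
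\begin{equation}\label{eq:prob}
P_S(E)=\sum_{s\in E\cap S^\fin}\Wt(s)\;+\;\varepsilon_E\Big(1-\sum_{s\in S^\fin}\Wt(s)\Big),
\end{equation}
where $\varepsilon_E=0$ if $E\subseteq S^\fin$, and $\varepsilon_E=1$ otherwise. We write $\PS(S)$ for the triple $(S,\cF_S,P_S)$. For an arbitrary $S$ this need not be a probability space.

\section{Worlds and Possible Outcomes}\label{sec:outcomes}

Let $\cM$ be the set of $\subseteq$-minimal terminals that are positive. The \emph{possible outcomes} are the programs $\hat s$ with $s\in\cM$, and the \emph{output} $\Pi_G(D)$ of~\cite{ALMP} is $\PS(\cM)$.

\begin{definition}[\textbf{World}]
A \emph{world} is a total positive choice.
\end{definition}

Every positive choice extends to a world, because each $\mu_\alpha$ has nonempty support. Inside one world, terminals can be intersected. This gives our first lemma.

\begin{lemma}\label{lem:least}
Every world $w$ contains a least terminal $m(w)$, and $m(w)$ is the only member of $\cM$ contained in $w$. In particular, $\cM=\{m(w)\mid w\text{ is a world}\}$.
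\end{lemma}

Let $\mu$ be the product of the distributions $\mu_\alpha$. This is the probability measure on worlds that satisfies $\mu\{w\mid s\subseteq w\}=\Wt(s)$ for every finite positive choice $s$. Its existence is the standard theorem on countable products of probability spaces~\cite{Kal02}.

\begin{theorem}\label{thm:space}
Under either convention, every $E\in\cF_\cM$ satisfies
\[
P_\cM(E)=\mu\{w\mid m(w)\in E\}.
\]
Hence $\PS(\cM)$ is a probability space.
\end{theorem}

In particular, the weights of the proper outcomes sum to at most~$1$, and to exactly~$1$ if there is no error cell. Both facts are needed for~\cite[Theorem~3.9]{ALMP}, whose proof leaves them implicit.

\section{Fixpoint Probabilistic Semantics}\label{sec:chase}

We next show that a chase tree finds $m(w)$ whenever $m(w)$ is finite.

\begin{definition}[\textbf{Chase Tree}~\cite{ALMP}]
A \emph{chase tree} is a rooted tree whose nodes are labelled by choices, the root by $\emptyset$. A node is a leaf exactly when its label is a terminal. Every other node, with label $s$, has a \emph{trigger} $\alpha\in A(s)\setminus\dom(s)$. Its children are labelled $s\cup\{\alpha\mapsto o\}$, one for each $o$ with $\mu_\alpha(o)>0$.
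\end{definition}

Fix a chase tree $T$. It may branch infinitely, and it may postpone a request forever. A \emph{maximal path} starts at the root and either ends in a leaf or is infinite. Its \emph{result} is the union of its labels. This is a positive choice, and it is finite exactly when the path is finite. Let $\cR$ be the set of all results.

\begin{lemma}\label{lem:path}
For every world $w$, the nodes of $T$ whose labels are contained in $w$ form a maximal path. Its result $r(w)$ satisfies $r(w)\subseteq m(w)$, with equality if either side is finite.
\end{lemma}

The chase semantics of~\cite{ALMP} performs the construction of Section~\ref{sec:prelim} on the maximal paths, and then replaces each path by $\hat s$, where $s$ is its result.\footnote{A finite path is weighted by the product over its AtR rules, as in the proof of~\cite[Theorem~4.6]{ALMP}. The displayed definition there ranges, by a slip, over the rules produced by $G$.} We shall see that a path is determined by its result, so the chase semantics is $\PS(\cR)$. The two lemmas now give the chase theorem.

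\begin{theorem}\label{thm:main}
Let $\Pi$ be any program, $D$ a database, $G$ a grounder and $T$ a chase tree. Adopt (F1) or (F2), for outcomes and paths alike. Then distinct maximal paths have distinct results, and:
\begin{enumerate}
\item $\cR^\fin=\cM^\fin$.
\item There is a bijection $g:\cF_\cR\ra\cF_\cM$ with $E\cap\cR^\fin=g(E)\cap\cM^\fin$ for all $E\in\cF_\cR$.
\item $P_\cR(E)=P_\cM(g(E))$ for all $E\in\cF_\cR$.
\end{enumerate}
Moreover, $\PS(\cR)$ is a probability space.
\end{theorem}

Since $\cM$ does not depend on $T$, item~(1) under (F2) shows that all chase trees have the same leaf labels. So order independence~\cite[Lemma~4.4]{ALMP}, on which the original proof rests, comes out as a consequence.

\medskip
\noindent\textbf{The Printed Statement.}
Read literally, \cite[Theorem~4.6]{ALMP} uses (F1) for outcomes and (F2) for paths. If $G(s)$ is finite for every leaf label $s$, then (F1) and (F2) select the same paths, and Theorem~\ref{thm:main} under (F1) is exactly the printed statement. If $G(s)$ is infinite for some leaf label $s$, then a finite path produces the infinite program $\hat s$, and the printed item~(1) is false. Theorem~\ref{thm:main} therefore contains every true instance of the printed statement.

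The second case does occur. Take the single rule $P(x)\ra Q(x)$ and the empty database. The only choice is $\emptyset$, and $G(\emptyset)=\Gamma$ defines a grounder. The chase tree is a single leaf, but the only possible outcome is the infinite program $\Gamma$.

\section{Stratified Negation}\label{sec:strat}

Neither the worlds nor $\mu$ depend on the grounder. By Theorem~\ref{thm:space}, two grounders can thus be compared one world at a time.

Suppose that $\Pi$ is \emph{stratified}. That is, its predicates have \emph{levels} $1,\dots,n$ such that, in a rule whose head has level $i$, the positive body atoms have level at most $i$ and the negated ones have level less than $i$. The topological orderings of~\cite{ALMP} provide such levels. Active and Result atoms have no level. Let $\Gamma_i\subseteq\Gamma$ consist of the ground rules that come from rules of $\Pi$ with a head of level $i$.

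A choice $s$ \emph{covers} a set $X\subseteq\Gamma$ if $\Act\cap\heads(X)\subseteq\dom(s)$. Let $H_s(X)$ consist of $\heads(X)$ and the heads of those AtR rules in $s$ whose bodies lie in $\heads(X)$.

\begin{definition}[\textbf{Perfect Grounder}]\label{def:perfect}
Put $K_0(s)=\emptyset$. If $s$ does not cover $K_{i-1}(s)$, put $K_i(s)=K_{i-1}(s)$. Otherwise, let $K_i(s)$ be the least $X\supseteq K_{i-1}(s)$ that contains every rule of $\Gamma_i$ whose positive body atoms lie in $H_s(X)$ and whose negated atoms lie outside $\heads(K_{i-1}(s))$. The \emph{perfect grounder} is $K=K_n$.
\end{definition}

This is the construction carried out in the worked example of~\cite[Appendix~E]{ALMP}. The displayed formula in Section~5 of that paper restarts each stratum from the empty set, which can test a negated atom before the lower strata have been rebuilt. We follow the example.

\begin{lemma}\label{lem:perfect}
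If $\Pi$ is stratified, then $K$ is a grounder. For every total choice $w$, the set $J_w=H_w(K(w))$ is the only stable model of $\Gamma\cup w$, and the body of every rule in $K(w)$ is true in $J_w$.
\end{lemma}

It follows that $K$ has a finite outcome in every world in which some grounder has one. This is the optimality theorem.

\begin{theorem}\label{thm:best}
Let $\Pi$ be stratified, let $K$ be as in Definition~\ref{def:perfect}, and adopt (F1). For every grounder $G$ and every family $\mathcal I$ of sets of atoms, the event ``the outcome is finite and its set of stable models is $\mathcal I$'' is at least as probable in $\Pi_K(D)$ as in $\Pi_G(D)$.
\end{theorem}

\section{Conclusions}

Once all samples are fixed, the chase theorem reduces to the inclusions $A(s)\subseteq A(m)\subseteq\dom(m)$ for a label $s$ inside a terminal $m$. The same viewpoint supplies the probability measure and a way to compare grounders. Our treatment is confined to discrete distributions, like that of~\cite{ALMP}. Continuous parameters would make $\Act$ uncountable and raise measurability questions that we have not considered.

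\appendix

\section{Related Work}\label{app:related}

The framework and the statements of our three theorems are due to Alviano et al.~\cite{ALMP}, apart from the product formula in Theorem~\ref{thm:space} and the adjustments noted above. The closest earlier results concern programs without negation. B\'ar\'any et al.~\cite{BCKOV17} define a measure on a chase tree through cylinder sets and show that it does not depend on the tree. Grohe et al.~\cite{GKKL20} use Markov processes and compare each sequential chase with the parallel one. The ingredients of our argument have the following origins.
\begin{itemize}
\item Drawing all random facts first and evaluating the program afterwards is Sato's distribution semantics~\cite{Sato95}. Probabilistic answer set programming combines such total choices with stable models~\cite{CM20}.
\item The intersection in Lemma~\ref{lem:least} is the usual proof of the Knaster--Tarski theorem~\cite{Tar55}.
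\item Fixing the randomness to prove order independence is familiar from the growth model of Diaconis and Fulton~\cite{DF91}. Lemma~\ref{lem:path} is an analogue of the least action principle for abelian networks~\cite[Lemma~4.3]{BL16}, and of the invariant behind chaotic iteration~\cite{CC77}.
\item The proof of~\cite[Lemma~4.4]{ALMP} already uses monotonicity to follow a leaf label of one tree down another tree.
\end{itemize}
What we add is to follow the least terminal of a world instead. Its minimality rules out an early stop at once, which replaces the backward induction in that lemma. It is also a possible outcome already, which removes the tree construction of~\cite[Lemma~4.5]{ALMP}.

\section{Section~\ref{sec:outcomes}: Worlds and Possible Outcomes}

\subsection*{Proof of Lemma~\ref{lem:least}}

Let $m$ be the intersection of all terminals $t\subseteq w$. There is at least one, namely $w$. By~\eqref{eq:mono}, each of them satisfies $A(m)\subseteq A(t)\subseteq\dom(t)$. They are all restrictions of $w$, so their domains intersect in $\dom(m)$. Hence $m$ is a terminal, and it is the least one contained in $w$. It is therefore positive and minimal, and it equals every minimal terminal contained in $w$. The last claim follows because each member of $\cM$ extends to a world. \qed

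\subsection*{Proof of Theorem~\ref{thm:space}}

For $s\in\cM^\fin$, Lemma~\ref{lem:least} gives $\{w\mid m(w)=s\}=\{w\mid s\subseteq w\}$, a set of measure $\Wt(s)$. These countably many sets are disjoint. The remaining worlds are those for which $m(w)$ is not proper, so they form a measurable set of measure $1-\sum_{s\in\cM^\fin}\Wt(s)$. Adding up the parts that $m$ maps into $E$ gives~\eqref{eq:prob}. Thus $P_\cM$ is the image of a probability measure under a measurable map. \qed

\section{Section~\ref{sec:chase}: Fixpoint Probabilistic Semantics}

\subsection*{Proof of Lemma~\ref{lem:path}}

Write $m=m(w)$. The label of the root is contained in $m$. If an inner node has label $s\subseteq m$ and trigger $\alpha$, then
\[
\alpha\in A(s)\subseteq A(m)\subseteq\dom(m).
\]
Exactly one child has its label contained in $w$, namely $s\cup\{\alpha\mapsto w(\alpha)\}$, and by the display this label is contained in $m$. Labels grow along edges, so no node below another child has its label contained in $w$. By induction on depth, the nodes in question form a maximal path, and $r(w)\subseteq m$.

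If either side is finite, then $r(w)$ is finite and the path ends in a leaf. So $r(w)$ is a terminal contained in $w$, and $m\subseteq r(w)$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Extend the result of a maximal path to a world $w$. The path is then the one that Lemma~\ref{lem:path} assigns to $w$. Hence it is determined by its result, and $\cR=\{r(w)\mid w\text{ is a world}\}$. Since proper choices are finite, the same lemma gives, for every world $w$:
\begin{quote}
$(*)$ \ $r(w)$ is proper if and only if $m(w)$ is proper, and in that case they are equal.
\end{quote}

\emph{Item (1).} This follows from $(*)$, as $r$ maps the worlds onto $\cR$ and $m$ maps them onto $\cM$.

\emph{Item (2).} By item~(1), $\cR$ and $\cM$ have the same cells of proper choices. By $(*)$, one has an error cell if and only if the other does. Match each cell of proper choices with itself, and match the error cells if they exist. Extending this matching to unions of cells gives $g$.

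\emph{Item (3).} We have $\varepsilon_E=\varepsilon_{g(E)}$. By items (1) and (2), formula~\eqref{eq:prob} is thus the same for $E$ and for $g(E)$.

Finally, $g$ preserves unions and complements, so $\PS(\cR)$ is a probability space by item~(3) and Theorem~\ref{thm:space}. \qed

\section{Section~\ref{sec:strat}: Stratified Negation}

\subsection*{Proof of Lemma~\ref{lem:perfect}}

Each Result atom in the body of a rule $\sigma\in\Gamma_i$ of the form~\eqref{eq:use} has a \emph{companion} rule in $\Gamma_i$, of the form~\eqref{eq:request}. Its head is the matching Active atom, and its body is that of $\sigma$ without the Result atoms.

\smallskip
\emph{Monotonicity.} Let $s\subseteq t$. We show by induction on $i$ that $K_i(s)\subseteq K_i(t)$, with equality if $s$ covers $K_i(s)$. The case $i=0$ is trivial. If $s$ does not cover $K_{i-1}(s)$, then $K_i(s)=K_{i-1}(s)\subseteq K_i(t)$, and no equality is claimed. Otherwise $K_{i-1}(s)=K_{i-1}(t)$, both choices cover this set, and the inclusion follows from $H_s(X)\subseteq H_t(X)$. If $s$ also covers $K_i(s)$, then $H_s$ and $H_t$ agree on $K_i(s)$. This set then meets the closure condition for $t$, which gives equality.

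\smallskip
\emph{Existence of the stable model.} Let $w$ be total and $J=J_w$. The atoms of $J$ of level at most $i$ lie in $\heads(K_i(w))$, since later stages add no such heads. Hence every rule of $K(w)$ has a body that is true in $J$. By construction, $J$ is the least model of $K(w)\cup w$ with its negative literals deleted.

Conversely, let $\sigma\in\Gamma_i$ have a body that is true in $J$. Its negated atoms lie outside $\heads(K_{i-1}(w))$, and its positive body atoms other than Result atoms lie in $\heads(K_i(w))$. So its companions belong to $K_i(w)$. Its Result atoms carry the values given by $w$, and therefore lie in $H_w(K_i(w))$. Thus $\sigma\in K_i(w)$. It follows that $J$ is a model of the reduct of $\Gamma\cup w$ by $J$. It is the least model, because all rules of $K(w)\cup w$ survive in this reduct.

\smallskip
\emph{Uniqueness.} In any reduct of $\Gamma\cup w$, a derivable atom of level at most $i$ can be derived from the surviving rules of $\Gamma_1\cup\dots\cup\Gamma_i\cup w$ alone. This follows by induction on derivations, since each Result atom that a rule needs can be obtained from its companion and $w$. Which of these rules survive depends only on atoms of level less than $i$. By induction on $i$, any two stable models agree on all levels. They then have the same reduct, and so they are equal.

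\smallskip
\emph{The grounder condition.} Let $s$ be a terminal for $K$, and let $w\supseteq s$ be total. By the first step, $K(s)=K(w)$, and $s$ covers this set. So $J_w$ is the least model of $s\cup K(s)$ with its negative literals deleted, and every stable model of $s\cup K(s)$ is contained in $J_w$. No rule of $K(s)$ negates an atom of $J_w$, so the reduct by any subset of $J_w$ has least model $J_w$. Hence $\sms(s\cup K(s))=\{J_w\}=\sms(\Gamma\cup w)$. \qed

\subsection*{Proof of Theorem~\ref{thm:best}}

Fix a world $w$, and let $m_G$ and $m_K$ be its least terminals for $G$ and $K$. By the definition of a grounder and Lemma~\ref{lem:perfect}, both outcomes $m_G\cup G(m_G)$ and $m_K\cup K(m_K)$ have $J_w$ as their only stable model.

Suppose that the first outcome is finite. Then $J_w$ is finite, because it consists of heads of that outcome. By safety, only finitely many rules of $\Gamma$ have a body that is true in $J_w$, so $K(w)$ is finite. Let $t$ be the restriction of $w$ to $\Act\cap\heads(K(w))$. It is finite, and it is a terminal for $K$ because $K(t)\subseteq K(w)$. Hence the second outcome is contained in the finite set $t\cup K(w)$.

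So every world that realizes the event for $G$ also realizes it for $K$, and Theorem~\ref{thm:space} gives the inequality. \qed

\end{document}
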